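# Causal Low-Tubal-Rank Approximation via Frequency-wise Shrinking: One-Sided Dynamic PCA Needs Θ(k log³(1/ε)) Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic PCA is the optimal linear convolutional autoencoder for a stationary sequence. Its filters read the future, however, so it cannot be used for forecasting or real-time coding. This paper determines how many causal components are needed to replace $k$ non-causal ones. Like the tensor Frequent Directions method, we repeatedly shrink the leading singular values of every Fourier slice, and we show that each shrinking step can be carried out by a causal filter with $k$ channels. It follows that, in every dimension, $O(k\log^3(1/\varepsilon))$ causal components match the error of dynamic PCA up to an $\varepsilon$ fraction of the variance. A matching lower bound shows that the cube is necessary, even with any fixed amount of look-ahead. We also find the exact order of the worst-case variance explained at equal width, and show that the filters can be obtained from a one-pass sketch.

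## I. Introduction

Video, audio, sensor arrays and economic panels are sequences of high-dimensional vectors. A basic way to compress them is to filter the sequence down to a few channels and reconstruct it with a second filter. Brillinger [1] found the best such linear autoencoder with $k$ channels: it performs rank-$k$ PCA separately at every frequency. This method, dynamic PCA, is the infinite-time form of the best tubal-rank-$k$ approximation of a tensor [2].

The standing objection to dynamic PCA is that its filters are two-sided, so the reconstruction at time $t$ uses observations made after $t$ [4], [5], [7]. Peña, Smucler and Yohai [7] therefore studied the same reconstruction problem with one-sided filters. This restriction couples the frequencies, and the optimum is no longer given by eigenvalues. The following question is left: *how many one-sided components does it take to do as well as $k$ two-sided ones?* The published guarantees that we know of are asymptotic and assume a factor model.

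We answer the question for arbitrary spectral densities. We take the Fourier-slice view from the t-FD algorithm of Yi, Wang, Wang and Wang [10]. It shrinks singular values in each Fourier slice, round after round, and controls the outcome by accumulating the effect of each round. Truncating all slices at once cannot be done causally, but we show that shrinking them slightly can. Our contributions are as follows.

- The worst-case number of causal components needed for an excess error of $\varepsilon$ times the variance is $\Theta(k\log^3(1/\varepsilon))$. The upper bound is independent of the dimension and of the conditioning of the spectrum.
- For relative error $1+\varepsilon$ the number is $\Theta(k\log^2(1/\varepsilon)\log(\kappa/\varepsilon))$, where $\kappa\in[5,e^{1/\varepsilon}]$ bounds the ratio of the variance to the two-sided error.
- With exactly $k$ components in dimension $d$, causal filters retain a $\Theta(1/\log^2(2d/k))$ fraction of the two-sided explained variance in the worst case.
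- The additive guarantee is attainable from a t-FD sketch. It also yields a one-sided recovery rate for general dynamic factor models.

## II. Related work

### A. One-sided dynamic principal components

Dynamic PCA underlies the generalized dynamic factor model [3]. One-sided methods for this model assume finitely many static factors [4] or a rational spectral density [5]. Gersing [6] proves that a one-sided representation exists for an infinite panel, assuming pure non-determinism and a minimum-phase condition. The one-sided components of [7] are fitted successively to residuals. They are shown to converge to their population versions, and to recover the common part of a finite-lag factor model as the dimension grows. None of these results compares the one-sided and two-sided optima of a general process.

### B. Frequent Directions and analytic tools

Frequent Directions (FD) was introduced by Liberty [8], sharpened in [9], and applied to Fourier slices in [10]. Theorem 4 uses that sketch, and Algorithm 1 resembles it in the slice-wise shrinking and the round-by-round accounting. Our shrinking is multiplicative and acts on a residual instead of a sketch.

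Several other ingredients are classical. The bound for the Riesz projection on Schatten classes goes back to Gohberg and Krein [11], and its proof uses Cotlar's identity. Factoring an analytic function and splitting each factor is Pisier's device [12]. Replacing a matrix by a random low-rank one with the same mean is Maurey's method. The function $m$ in our lower bound is the standard unbounded Riesz projection of a bounded function, closely related to the logarithmic growth of triangular truncation [13].

## III. Notations and preliminaries

Write $z=e^{i\omega}$ for the unit delay and $\int$ for the average over the circle. For a matrix, $\|\cdot\|_p$ is the Schatten norm. For matrix functions, put
$$\|G\|_{r,p}=\Big(\int\|G\|_p^r\Big)^{1/r},\qquad \|G\|=\|G\|_{2,2},\qquad \langle G,G'\rangle=\operatorname{Re}\int\operatorname{tr}G^*G'.$$
The Hardy space $H^r$ consists of the $L^r$ functions with no negative Fourier coefficients. The Riesz projection $P_+$ deletes the negative coefficients.

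Except in Lemma 2, all functions have real Fourier coefficients, that is, $G(-\omega)=\overline{G(\omega)}$. Pointwise decompositions are chosen measurably on $(0,\pi)$ and extended by conjugation. All implied constants are absolute.

A *density* is an integrable $d\times d$ function $S\succeq0$. It is the spectral density of a centered stationary process $x_t\in\mathbb R^d$. A filter $F$ has reconstruction error
$$L_S(F)=\mathbb E\|x_t-(Fx)_t\|^2=\int\operatorname{tr}\,(I-F)S(I-F)^*.$$

**Definition 1 (Two-sided error).** If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $S(\omega)$, set
$$V(S)=\int\operatorname{tr}S,\qquad V_k(S)=\int\sum_{i\le k}\lambda_i,\qquad R_k(S)=V(S)-V_k(S).$$
Thus $R_k$ is the error of dynamic PCA with $k$ components [1].

**Definition 2 (One-sided error).** Let $\mathcal F_\ell$ be the set of products $F=CB$, where the encoder $B$ is an $\ell\times d$ polynomial in $z$ and the decoder $C$ is a $d\times\ell$ polynomial. Set
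$$R_\ell^+(S)=\inf_{F\in\mathcal F_\ell}L_S(F).$$
A filter with *look-ahead* $\tau$ is an element of $z^{-\tau}\mathcal F_\ell$.

**Lemma 1 (Spectral factorization [14]).** If a density satisfies $S\succeq\sigma I$ with $\sigma>0$, then $S=HH^*$ for a square $H\in H^2$ with $H^{-1}\in H^\infty$. It also has a factorization $S=U^*U$ with the same properties.

The outer factor is unique once its constant coefficient is positive definite, so it has real coefficients.

## IV. The proposed causal shrinking algorithm

### A. Algorithmic procedure

Fix $\eta\in(0,1/2]$ and put
$$\gamma=\frac{c_0}{\ln^2(1/\eta)}\le1,\qquad \alpha=1-\gamma+\gamma\eta,\qquad \beta=1+\gamma\eta,$$
where $c_0$ is the constant of Property 1 below. Each round spends $k$ channels. In the resulting error bound, it multiplies the leading $k$ eigenvalues by $\alpha$ and the others by $\beta$. The weights in step 3 record what the remaining $j$ rounds will do to these two groups.

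**Algorithm 1: Causal shrinking**

*Input:* a density $S$, rank $k$, parameter $\eta$, and number of rounds $J$. *Output:* $F\in\mathcal F_{kJ}$.

Start with $F=0$. For $j=J-1,\dots,0$:

1. Form the residual density $S'=(I-F)S(I-F)^*$.
2. In each slice, let $\Pi(\omega)$ project onto the top $k$ eigenvectors of $S'(\omega)$.
3. Set $W=\alpha^j\Pi+\beta^j(I-\Pi)$.
4. Factor $W=U^*U$ and $S'+\sigma I=HH^*$, with $\sigma$ small.
5. Compute the causal rank-$k$ approximation $XY$ of $UH$ given by Property 1.
6. Approximate $U^{-1}X$ and $YH^{-1}$ by polynomials $C$ and $B$. Update $F\leftarrow F+CB(I-F)$.

### B. Error bounds

**Theorem 1 (Upper bound).** There is an absolute constant $c_1$ such that, for every density, every $k\ge1$ and all $\varepsilon,\delta\in(0,1/e]$,
$$R_\ell^+\le(1+\varepsilon)R_k+\delta V_k\qquad\text{whenever}\qquad \ell\ge c_1k\,\ln\frac1\delta\,\ln^2\!\Big(\frac{\ln(1/\delta)}{\varepsilon}\Big).$$

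**Theorem 2 (Lower bound).** There are absolute constants $c_2,\varepsilon_0>0$ with the following property. For all $k\ge1$, $\varepsilon\in(0,\varepsilon_0]$, $\kappa\ge5$ and integers $\tau\ge0$, there is a density with $0<V\le\kappa R_k$ such that
$$\inf_{F\in z^{-\tau}\mathcal F_\ell}L_S(F)>(1+\varepsilon)R_k\qquad\text{whenever}\qquad \ell\le c_2k\ln^2\frac1\varepsilon\,\ln\frac\kappa\varepsilon .$$

**Corollary 1 (The price of causality).** Let $0<\varepsilon\le\varepsilon_0/5$.

(a) The least $\ell$ such that $R_\ell^+\le R_k+\varepsilon V$ for all densities in all dimensions is $\Theta(k\ln^3(1/\varepsilon))$.

(b) If $5\le\kappa\le e^{1/\varepsilon}$, the least $\ell$ such that $R_\ell^+\le(1+\varepsilon)R_k$ for all densities with $V\le\kappa R_k$ is $\Theta(k\ln^2(1/\varepsilon)\ln(\kappa/\varepsilon))$.

*Remark 1.* For $\kappa>e^{1/\varepsilon}$, the two theorems determine the quantity in (b) only up to a factor $O((\ln\ln\kappa)^2)$. Part (a) has no such restriction.

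The next theorem describes what happens when no extra channels are allowed.

**Theorem 3 (Equal width).** There are absolute constants $c_3,c_4>0$ such that the following holds for $d\ge2k$. Every $d\times d$ density satisfies
$$V-R_k^+\ge\frac{c_3V_k}{\ln^2(2d/k)},$$
and some nonzero $d\times d$ density satisfies $V-R_k^+\le c_4V_k/\ln^2(2d/k)$.

### C. Extension to streaming data

Suppose that training clips $a_1,a_2,\dots$ arrive one at a time. Each is a sequence $a_j(0),\dots,a_j(T-1)\in\mathbb R^d$, extended by zeros. Let $A(\omega)$ have columns $\sum_ta_j(t)z^t$, and let $S=AA^*$. By Parseval's identity, $L_S(F)$ is the total squared error of $F$ on the clips.

Pad each clip to length $N=\lceil\pi T/\varepsilon\rceil$. As in t-FD, run FD with sketch size $\lceil k+k/\varepsilon\rceil$ in each of the $N$ Fourier slices.

**Theorem 4 (One pass).** Let $0<\varepsilon\le1/e$. This sketch holds $O(dTk/\varepsilon^2)$ numbers. The sketch alone determines a finitely supported random filter $F\in\mathcal F_\ell$, with $\ell=O(k\ln^3(1/\varepsilon))$, such that
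$$\mathbb E\,L_S(F)\le R_k(S)+12\varepsilon V(S).$$

### D. Comparison to factor-model guarantees

**Theorem 5 (Common component).** Let $x=\chi+\xi$, where $(\chi,\xi)$ is centered and stationary with a joint spectral density. Suppose that $\operatorname{rank}S_\chi(\omega)\le k$ and $S_\xi\preceq\sigma^2I$ with $\sigma>0$. Then for some $\ell=O(k\ln^3(3+V(S_x)/\sigma^2))$ there is $F\in\mathcal F_\ell$ with
$$\mathbb E\|\chi_t-(Fx)_t\|^2\le6(k+\ell)\sigma^2 .$$

If $\sigma$ is fixed and the coordinates have bounded variance, the error per coordinate is $O(k\ln^3d/d)$. Unlike the results in [4]–[7], this needs no finite-lag, rationality, non-determinism or minimum-phase assumption. It is a population statement and does not address estimation.

### E. Complexity analysis

A round of Algorithm 1 uses a constant number of slice-wise SVDs, Riesz projections and spectral factorizations. Additive error $\varepsilon V$ takes $O(\ln^3(1/\varepsilon))$ rounds. We bound the width of the filters but not their length, so we claim no running-time bound. In Theorem 4, the memory bound concerns the pass over the data. The later conversion of the sketch into a filter uses a minimax argument.

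## V. Proofs

### A. Some useful lemmas and properties

The first lemma is classical. We include the argument because the linear dependence on $p$ is essential.

**Lemma 2.** There is an absolute $K\ge1$ such that, in every dimension, $P_+$ has norm at most $K$ for $\|\cdot\|_{4,2}$ and for $\|\cdot\|_{4,4}$. It has norm at most $Kp$ for $\|\cdot\|_{2,q}$, where $p\ge4$ is a power of two and $q=p/(p-1)$.

*Proof.* Since $2P_+f=f+i\tilde f+\int f$, it suffices to bound the conjugate function $\tilde f$. The case $\|\cdot\|_{4,2}$ is M. Riesz's theorem for Hilbert-valued functions.

Let $h_p$ be the norm of conjugation on Hermitian functions for $\|\cdot\|_{p,p}$, so $h_2\le1$. For a Hermitian trigonometric polynomial $f$, the analyticity of $(f+i\tilde f)^2$ gives
$$0\preceq\tilde f^2=f^2-\Big(\int f\Big)^2+(f\tilde f+\tilde ff)^{\sim}\preceq f^2+(f\tilde f+\tilde ff)^{\sim}.$$
Hölder's inequality yields $h_{2p}^2\le1+2h_ph_{2p}$, so $h_{2p}\le2h_p+1$ and $h_p\le p-1$. On general matrix functions the norm is therefore at most $2p$. This covers $\|\cdot\|_{4,4}$.

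Next we show that $\{\|\tilde f\|_p>\lambda\}$ has measure $O(p)\|f\|_{1,p}/\lambda$. Put $\mu=\lambda/(8p)$. The claim is trivial if $\mu\le\|f\|_{1,p}$. Otherwise take the Calderón–Zygmund decomposition $f=g+b$ at height $\mu$ [15]. Since $\|g\|_p\le2\mu$ pointwise, the set $\{\|\tilde g\|_p>\lambda/2\}$ has measure at most
$$(4p/\lambda)^p(2\mu)^{p-1}\|f\|_{1,p}=4p\|f\|_{1,p}/\lambda.$$
The doubled bad arcs have measure at most $2\|f\|_{1,p}/\mu$. Outside them, the usual estimate for the scalar kernel bounds the integral of $\|\tilde b\|_p$ by $O(\|f\|_{1,p})$. This proves the claim.

Marcinkiewicz interpolation between the exponents $1$ and $p\ge4$ has an absolute constant at exponent $2$. Hence the norm for $\|\cdot\|_{2,p}$ is $O(p)$, and duality gives the bound for $\|\cdot\|_{2,q}$. ∎

The following property says that a causal rank-$k$ function captures part of the top-$k$ energy, at a cost independent of the dimension.

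**Property 1.** There is an absolute $c_0>0$ such that the following holds for $\eta\in(0,1/2]$ and $\gamma=c_0/\ln^2(1/\eta)$. For every $d\times d$ function $M\in H^2$ there are $X,Y\in H^4$, of sizes $d\times k$ and $k\times d$, with
$$\|M-XY\|^2\le(1+\gamma\eta)\|M\|^2-\gamma V_k(MM^*).$$

*Proof.* Let $v^2=V_k(MM^*)$. If $v^2\le\eta\|M\|^2$, take $X=Y=0$. Assume the opposite. Let $p\ge4$ be the least power of two with
$$4K^{5/2}\sqrt p\,e^{-p/6}\le\sqrt\eta/2. \tag{1}$$
Then $p=O(\ln(1/\eta))$. Put $q=p/(p-1)\le4/3$.

*Projection.* Let $M_k(\omega)$ be the rank-$k$ truncated SVD of $M(\omega)$, and let $Z=P_+M_k$. Since $M\in H^2$ and $M_k$ has rank at most $k$, Lemma 2 gives
$$\langle M,Z\rangle=v^2,\qquad\|Z\|\le v,\qquad\|Z\|_{2,q}\le Kp\,k^{1/q-1/2}v .$$
Put $D=(Z^*Z)^{1/2}+\sigma I$ and $\zeta(\omega)=k^{-1/q}\|D(\omega)\|_q$. For small $\sigma>0$,
$$\|D\|\le2v,\qquad\|\zeta\|\le2Kpv/\sqrt k. \tag{2}$$

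*Factorization.* Write $D=Z_2^*Z_2$ by Lemma 1, and set $Z_1=ZZ_2^{-1}$. If $s$ runs over the singular values of $Z(\omega)$, the squared singular values of $Z_1$ and $Z_2$ are $s^2/(s+\sigma)$ and $s+\sigma$, respectively. Thus $Z=Z_1Z_2$ with $Z_i\in H^4$, and
$$\|Z_i(\omega)\|_{2q}^{2q}\le k\zeta(\omega)^q,\qquad\|Z_i\|_{4,4}\le\sqrt{2v}.$$

*Splitting.* In each slice write $Z_i=Z_i'+Z_i''$, where $Z_i'$ keeps the singular values whose squares exceed $e^{-p}\zeta$. Pointwise,
$$\|Z_i'\|_2^2\le(e^{-p}\zeta)^{1-q}k\zeta^q\le4k\zeta,\qquad \|Z_i''\|_4^4\le(e^{-p}\zeta)^{2-q}k\zeta^q\le e^{-2p/3}k\zeta^2 .$$
Let $X_i=P_+Z_i'$ and $N_i=P_+Z_i''$, so that $Z_i=X_i+N_i$. By Lemma 2 and (2),
$$\|X_i\|_{4,2}^2\le8K^3p\sqrt k\,v,\qquad\|X_i\|_{4,4}\le K\sqrt{2v},\qquad\|N_i\|_{4,4}\le K\sqrt{2Kpv}\,e^{-p/6}.$$
Now $Z-X_1X_2=N_1Z_2+X_1N_2$. Hölder's inequality and (1) give $\|Z-X_1X_2\|\le\sqrt\eta\,v/2$. Since $\sqrt\eta\|M\|<v$, we obtain
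$$\langle M,X_1X_2\rangle\ge v^2/2,\qquad\|X_1X_2\|\le2v .$$

*Rank reduction.* Let $\Omega\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,1/k)$ entries, and put $\Xi=X_1\Omega\Omega^TX_2$. This is the average of $k$ independent copies of $X_1gg^TX_2$, where $g$ is standard Gaussian. Hence $\mathbb E\,\Xi=X_1X_2$. The bound $\mathbb E\|Ag\|^4\le3\|A\|_2^4$ and Cauchy–Schwarz give
$$\mathbb E\|\Xi\|^2\le\|X_1X_2\|^2+\frac3k\|X_1\|_{4,2}^2\|X_2\|_{4,2}^2\le\Gamma v^2,\qquad\Gamma=200K^6p^2.$$
Therefore
$$\mathbb E\Big\|M-\frac{\Xi}{2\Gamma}\Big\|^2\le\|M\|^2-\frac{v^2}{2\Gamma}+\frac{v^2}{4\Gamma}=\|M\|^2-\frac{v^2}{4\Gamma}.$$
Fix an $\Omega$ that does at least this well, and take $X=X_1\Omega/(2\Gamma)$ and $Y=\Omega^TX_2$. Since $\Gamma=O(\ln^2(1/\eta))$, a small $c_0$ ensures $\gamma\le1/(4\Gamma)$. ∎

**Property 2 (One round).** Let $\Pi$ be the top-$k$ eigenprojection of a density $S$. Let $W=a\Pi+b(I-\Pi)$ with constants $a,b>0$. Then
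$$\inf_{G\in\mathcal F_k}\int\operatorname{tr}W(I-G)S(I-G)^*\le\alpha aV_k(S)+\beta bR_k(S).$$

*Proof.* Replacing $S$ by $S+\sigma I$ preserves $\Pi$, can only increase the left side, and changes the right side continuously. So we may assume $S\succeq\sigma I$.

Factor $S=HH^*$ and $W=U^*U$, where $U,U^{-1}\in H^\infty$, and put $M=UH$. The squared singular values of $M$ are $a\lambda_i$ for $i\le k$ and $b\lambda_i$ for $i>k$. Thus
$$\|M\|^2=aV_k(S)+bR_k(S),\qquad V_k(MM^*)\ge aV_k(S).$$
Property 1 gives $X,Y$ with $\|M-XY\|^2\le\alpha aV_k(S)+\beta bR_k(S)$.

For $G=CB$, the integral in the statement equals $\|M-UCBH\|^2$. It remains to approximate $XY$ by $UCBH$ in $L^2$. First choose a polynomial $C$ close to $U^{-1}X$ in $H^4$. Then $UCY$ is close to $XY$, and $UC$ is bounded. Next choose a polynomial $Y_0$ close to $Y$ in $H^2$. The Fejér means $B_n$ of $Y_0H^{-1}\in H^\infty$ converge boundedly almost everywhere. By dominated convergence, $B_nH\to Y_0$ in $L^2$. ∎

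### B. Error bounds of the proposed algorithm

*Proof of Theorem 1.* We show by induction on $j$ that every density satisfies
$$R_{kj}^+(S)\le\alpha^jV_k(S)+\beta^jR_k(S). \tag{3}$$
For $j=0$, use $F=0$. For the inductive step, let $G\in\mathcal F_k$ and $S'=(I-G)S(I-G)^*$. If $F'\in\mathcal F_{kj}$, then $F=G+F'(I-G)$ lies in $\mathcal F_{k(j+1)}$, and $I-F=(I-F')(I-G)$. Hence
$$R^+_{k(j+1)}(S)\le R^+_{kj}(S')\le\alpha^jV_k(S')+\beta^jR_k(S')\le\int\operatorname{tr}WS',$$
where $W=\alpha^j\Pi+\beta^j(I-\Pi)$ and $\Pi$ is the top-$k$ eigenprojection of $S$. The last inequality uses $\alpha\le\beta$ and Ky Fan's inequality $\int\operatorname{tr}\Pi S'\le V_k(S')$. Taking the infimum over $G$ and applying Property 2 proves (3).

Now take $\eta=\varepsilon/(6\ln(1/\delta))$ and $J=\lceil2\gamma^{-1}\ln(1/\delta)\rceil$. Since $\alpha\le1-\gamma/2$, we have $\alpha^J\le\delta$. Since $\gamma J\le3\ln(1/\delta)$, we have
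$$\beta^J\le e^{\gamma\eta J}\le e^{\varepsilon/2}\le1+\varepsilon.$$
Finally, $\ln(1/\eta)\le3\ln(\ln(1/\delta)/\varepsilon)$, so $kJ$ has the stated size. ∎

With $\delta=\varepsilon$, the theorem reads
$$R_\ell^+\le R_k+\varepsilon V\qquad\text{for some }\ell=O(k\ln^3(1/\varepsilon)). \tag{4}$$

*Proof of Theorem 4.* We use the FD guarantee [9, Theorem 1.2]. With sketch size $s>k$, projecting onto the top $k$ directions of the sketch gives squared error at most $s/(s-k)$ times the best rank-$k$ error. Its proof is unchanged over $\mathbb C$.

Let $\Pi(\omega)$ be this projection for the nearest grid frequency, with conjugate sketches used in conjugate slices. Let $A^\flat(\omega)$ be the value of $A$ at that frequency. Integrating $A'$ over each half-arc and using Cauchy–Schwarz gives
$$\|A-A^\flat\|\le(\pi/N)\|A'\|\le(\pi T/N)\|A\|\le\varepsilon\sqrt V.$$
The distance to the set of functions of pointwise rank at most $k$ is 1-Lipschitz. Hence
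$$\|(I-\Pi)A\|\le\sqrt{1+\varepsilon}\,\big(\sqrt{R_k}+\varepsilon\sqrt V\big)+\varepsilon\sqrt V\le\sqrt{R_k}+3\varepsilon\sqrt V,$$
and so
$$\int\operatorname{tr}(I-\Pi)S\le R_k+10\varepsilon V. \tag{5}$$

We now choose $F$ using only $\Pi$. Let $\mathcal K$ be the set of densities $S'\preceq I$, which is convex and weakly compact in $L^2$. With $\ell$ as in (4) and $F\in\mathcal F_\ell$, define the continuous linear functional
$$\phi_F(S')=L_{S'}(F)-\int\operatorname{tr}(I-\Pi)S'-\varepsilon V(S').$$
By (4) and Ky Fan's inequality, the weakly open sets $\{\phi_F<\varepsilon/T\}$ cover $\mathcal K$. Take a finite subcover. The minimax theorem gives a distribution on the corresponding filters with $\mathbb E\,\phi_F\le\varepsilon/T$ throughout $\mathcal K$.

We may assume $V>0$. Cauchy–Schwarz gives $\operatorname{tr}S(\omega)\le TV$, so $S/(TV)\in\mathcal K$. Therefore $\mathbb E\,\phi_F(S)\le\varepsilon V$. Together with (5), this is the claim. ∎

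*Proof of Theorem 5.* Let $G_\chi,G_\xi$ be the two block rows of a square root of the joint density, and put $G=G_\chi+G_\xi$. Then $S_x=GG^*$. Since $G_\chi$ has rank at most $k$, we have $R_k(S_x)\le\|G_\xi\|^2$. Applying (4) with $\varepsilon=\min\{1/e,\sigma^2/(2V)\}$ gives $F\in\mathcal F_\ell$ with
$$\|G-FG\|^2\le\|G_\xi\|^2+\sigma^2.$$
The function $\Delta=G_\chi-FG$ has rank at most $k+\ell$, and $G-FG=\Delta+G_\xi$. Hence
$$\|\Delta\|^2\le\sigma^2+2|\langle\Delta,G_\xi\rangle|\le\sigma^2+2\sigma\sqrt{k+\ell}\,\|\Delta\|.$$
Thus $\mathbb E\|\chi_t-(Fx)_t\|^2=\|\Delta\|^2\le2\sigma^2+4(k+\ell)\sigma^2$. ∎

### C. Lower bounds for all causal filters

The hard process is a pattern that travels around a ring of $n\ge2$ coordinates. We first describe its scalar profile. Let
$$m(z)=\frac1\pi\ln\frac{1+z}{1-z},\qquad m(e^{i\theta})=u(\theta)+\frac i2\operatorname{sgn}\theta,\qquad u(\theta)=\frac1\pi\ln\Big|\cot\frac\theta2\Big|,$$
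for $\theta\in(-\pi,\pi)$. Then $m\in H^4$, $m(0)=0$, $\|u\|^2=1/4$ and $\|m\|^2=1/2$.

Let $\mathcal I=[-\pi/n,\pi/n]$, fix $b\ge0$, and put $\rho=b/n$. Let $g=\exp(b1_{\mathcal I}+i\psi)\in H^\infty$, where $\psi$ is the conjugate function of $b1_{\mathcal I}$. For $\pi/n<\theta\le\pi$,
$$\psi(\theta)=\frac b{2\pi}\int_{-\pi/n}^{\pi/n}\cot\frac{\theta-s}2\,ds=\frac b\pi\ln\frac{\sin((\theta+\pi/n)/2)}{\sin((\theta-\pi/n)/2)}\ge0. \tag{6}$$
Define $h=mg$ and $f=h-\bar m$.

Let $Q$ be the $n\times n$ cyclic shift and let $r=\tau+1$. Set
$$H=h(z^rQ)\otimes I_k,\qquad M=m(z^rQ)\otimes I_k,\qquad S=HH^*.$$
These functions have real coefficients. The DFT diagonalizes $Q$, so the eigenvalues of $S(\omega)$ are the values of $|h|^2$ at the angles $r\omega+2\pi j/n$, each repeated $k$ times. For almost every $\omega$, exactly one of these angles lies in $\mathcal I$. Outside $\mathcal I$ we have $|h|=|m|$, and everywhere $|h|\ge1/2$. Hence
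$$\frac{kn}8\le\frac{k(n-1)}4\le R_k\le\frac{kn}2,\qquad V\le\frac{kn}2+ke^{2b}\sqrt n\,\|m\|_{L^4}^2. \tag{7}$$
The last bound uses Cauchy–Schwarz on $\mathcal I$.

**Lemma 3.** Let $\Phi=\int(\min\{|f|^2,4\}-1)$. Every $F\in z^{-\tau}\mathcal F_\ell$ satisfies
$$L_S(F)\ge kn/2+kn\Phi-4\ell.$$
If $b=0$, it also satisfies $L_S(F)\ge kn/2-\ell$.

*Proof.* The Fourier coefficients of $H-FH$ have indices at least $-\tau$. Those of $M^*$ have indices at most $-\tau-1$. By orthogonality,
$$L_S(F)=\|(H-M^*)-FH\|^2-kn/2.$$
The squared singular values $\mu_1\ge\mu_2\ge\cdots$ of $H-M^*$ are the values of $|f|^2$ at the same angles, each repeated $k$ times. Since $FH$ has rank at most $\ell$, the Eckart–Young theorem bounds the squared norm in each slice from below by
$$\sum_{i>\ell}\mu_i\ge\sum_i\min\{\mu_i,4\}-4\ell.$$
Integrating gives the first claim. If $b=0$, then $|f|=1$, so $\sum_{i>\ell}\mu_i\ge kn-\ell$. ∎

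**Lemma 4.** Let $b\ge1$ and $\Lambda=\ln(1/\rho)$. If $\rho$ is below an absolute constant, then $\Phi\ge\rho\Lambda^2/300$.

*Proof.* The function $w=\min\{|f|^2,4\}-1$ is even, so $\pi\Phi=\int_0^\pi w\,d\theta$. Outside $\mathcal I$ we have $f=me^{i\psi}-\bar m$. For $\theta>\pi/n$ this gives
$$|f|=2\,|\operatorname{Im}(me^{i\psi/2})|=|\cos(\psi/2)+2u\sin(\psi/2)|. \tag{8}$$
For $\theta\ge2\pi\rho\ge2\pi/n$, formula (6) gives
$$0\le\psi\le\rho\cot(\theta/4)\le4\rho/\theta<1.$$
If also $\theta\le1$, convexity of the cotangent gives $\psi\ge\rho\cot(\theta/2)\ge\rho/\theta$. In this range we also have $u\ge\pi^{-1}\ln(1/\theta)$. We split the integral into three parts.

On $(0,2\pi\rho)$ we use $w\ge-1$. This part contributes at least $-2\pi\rho$.

On $[1/5,\pi)$ we have $\psi\le20\rho$, and (8) gives
$$w\ge-\psi^2/4-2|u|\psi\ge-20\rho(1+2|u|).$$
Since $\int_0^\pi|u|\,d\theta\le\pi\|u\|=\pi/2$, this part contributes at least $-40\pi\rho$.

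On $[2\pi\rho,1/5]$ we have $2u\ge1$. Using $\cos(\psi/2)+\sin(\psi/2)\ge1$ in (8), we get
$$|f|\ge1+(2u-1)\psi/\pi\ge1,$$
so $w\ge0$. On the subinterval $[\rho^{1/2},\rho^{1/4}]$ we have $u\ge\Lambda/(4\pi)\ge1$. There $|f|\ge1+y$, where $y=\Lambda\rho/(4\pi^2\theta)\le1$, and hence $w\ge2y$. This part contributes at least
$$\frac{\Lambda\rho}{2\pi^2}\int_{\rho^{1/2}}^{\rho^{1/4}}\frac{d\theta}\theta=\frac{\rho\Lambda^2}{8\pi^2}.$$

Altogether $\Phi\ge\rho\,(\Lambda^2/(8\pi^3)-42)$. This is at least $\rho\Lambda^2/300$ for large $\Lambda$. ∎

*Proof of Theorem 2.* Take $b=\frac18\ln(\kappa/\varepsilon)$ and $n=\lceil b/\varepsilon\rceil$. For small $\varepsilon_0$ we have $b\ge1$ and $\rho\le\varepsilon$. Thus Lemma 4 applies, with $\Lambda\ge\ln(1/\varepsilon)$. By (7) and $n\ge1/\varepsilon$,
$$V/R_k\le4+8\|m\|_{L^4}^2(\kappa\varepsilon)^{1/4}\le\kappa.$$
The last step holds for small $\varepsilon_0$ because $\kappa-4\ge\kappa^{1/4}/5$.

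Let $c_2=1/19200$, so that $\ell\le kb\Lambda^2/2400$. By (7), $R_k\le kn/2\le kb/\varepsilon$. Lemmas 3 and 4 now give, for every admissible $F$,
$$L_S(F)-R_k\ge\frac{kb\Lambda^2}{300}-4\ell\ge\frac{kb\Lambda^2}{600}\ge\frac{\Lambda^2}{600}\,\varepsilon R_k .$$
This exceeds $\varepsilon R_k$ when $\varepsilon_0$ is small. ∎

*Proof of Corollary 1.* The upper bound in (a) is (4). For the lower bound, apply Theorem 2 with $\kappa=5$ and accuracy $5\varepsilon$, and note that $5\varepsilon R_k\ge\varepsilon V$.

The lower bound in (b) is Theorem 2. For the upper bound, apply Theorem 1 with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(2\kappa)$. When $\kappa\le e^{1/\varepsilon}$, we have $\ln\ln(1/\delta)=O(\ln(1/\varepsilon))$. ∎

*Proof of Theorem 3.* Every density has $V_k\ge kV/d$. With $\eta=k/(2d)$, the case $j=1$ of (3) gives
$$V-R_k^+\ge\gamma(V_k-\eta V)\ge\gamma V_k/2.$$

For the converse, use the construction above with $b=\tau=0$ and $n=\lfloor d/k\rfloor$, padded with zero coordinates. Padding does not change $R_k^+$. Here $V=kn/2$, so Lemma 3 gives $V-R_k^+\le k$. Keeping the angle that lies in $\mathcal I$ shows that
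$$V_k\ge k\inf_{\mathcal I}|m|^2=k\Big(\frac14+\frac1{\pi^2}\ln^2\cot\frac\pi{2n}\Big).$$
The right side is at least an absolute constant times $k\ln^2(2d/k)$. ∎

## VI. Conclusion

Shrinking the Fourier slices a little at a time turns dynamic PCA into a causal autoencoder. For additive error $\varepsilon V$, the width grows by a factor of order $\log^3(1/\varepsilon)$, and no causal filter does better in the worst case. Two of the logarithms come from the Riesz projection, and the third comes from repeating the shrinking step. It remains open to remove the doubly logarithmic gap for relative error at very large $\kappa$, and to bound the length and computational cost of the filters.
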